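# The Price of Being a Score: Rigidity of Softmax, Optimal Width, and Applications in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a distribution is a gradient field, but the networks that estimate it usually are not. We ask how many neurons a two-layer softmax network must spend in order to be a gradient. Consider data in $\mathbb R^d$ with i.i.d. non-Gaussian coordinates that have all exponential moments. We prove that denoising to a small constant error per coordinate takes $\Theta(d)$ neurons without constraints, $\Theta(d^2)$ neurons if the network is a gradient field, and $\exp(\Theta(d))$ neurons if this is enforced by weight tying. For ReLU and exponential activations, being a gradient costs nothing on such data. We also determine the exact accuracy at which the three widths separate. The lower bounds allow weights of any size and assume no general position. They rest on a rigidity theorem: a softmax network of width $m$ that is a gradient field is weight-tied outside a subspace of dimension at most $\sqrt{8m}$, and this order is optimal. In a diffusion model for the uniform distribution on the hypercube, a softmax denoiser of width $o(d^2)$ that is a gradient field does asymptotically no better than the score of pure noise.

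## 1 Introduction

Diffusion models are among the most successful generative models, and many are built from softmax attention. They learn the score $\nabla\log p_t$ of the noised data. This target is *conservative*, that is, a gradient field. A conservative estimate defines an energy, which is used in model composition, Metropolis corrections and molecular simulation [DDS+23, PWK+25]. Experiments suggest that the constraint costs little [SH21].

Cao, Liang, Shi and Song [CLSS24] estimate the score with the two-layer softmax network

$$F(x)=\frac{\sum_{r=1}^m a_r\exp(\langle w_r,x\rangle+b_r)}{\sum_{r=1}^m\exp(\langle w_r,x\rangle+b_r)}\in\mathbb R^d .$$

Their width and iteration bounds for training nearly match those for ReLU and exponential networks. In their model the values $a_r\in\{-m,m\}^d$ are not coupled to the keys $w_r$, so nothing makes the estimate the score of a density. This leads to the following question.

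> $(*)$ *How wide must a softmax network be if its score estimate has to be a gradient?*

The usual way to obtain a gradient is to tie the weights, $a_r=cw_r$. We show that tying is exponentially wasteful, and that the true price of being a gradient is quadratic (Table 1). The price is caused by the single denominator that all neurons share.

**Table 1.** Least width that achieves error $\epsilon$ per coordinate on product data. Here $V$ is the error of the best constant and $\Delta$ is the critical accuracy of Definition 3.3, which is positive unless the data are Gaussian.

| | ReLU or $\exp$, conservative | Softmax, unconstrained | Softmax, conservative | Softmax, tied |
|---|---|---|---|---|
| $\Delta<\epsilon<V$ | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d)$ |
| $0<\epsilon<\Delta$ | $\Theta(d)$ | $\Theta(d)$ | $\Theta(d^2)$ | $\exp(\Theta(d))$ |

We make three contributions.

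- **Optimal Width:** We prove matching upper and lower bounds for the three softmax classes, on both sides of the critical accuracy (Theorem 4.1).
- **Softmax Rigidity:** We show that every conservative softmax network is tied up to rank $\sqrt{8m}$ (Theorem 4.3). This statement involves no data, and it applies to any attention head viewed as a function of its query.
- **Diffusion Models Case Study:** On binary data, the architecture of [CLSS24] reaches any fixed score-matching loss at width $O(d)$. Conservative networks of width $o(d^2)$ do not improve on the estimate $-x$ (Theorem 6.1).

## 2 Related Works

### 2.1 Conservative Score Models

Weight tying makes a one-hidden-layer autoencoder a gradient [Vin11]. Saremi [Sar19] studied the converse for elementwise activations and weights in general position. Constrained and unconstrained score models are compared empirically in [SH21, CSCL23], and the effect of the non-conservative part on sampling is analyzed in [HP24, KTV26]. These works do not bound the width needed to approximate a score by a conservative network.

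### 2.2 Softmax Networks as Gradients

Tied softmax networks are the update maps of modern Hopfield networks [RSL+21]. Smart, Bietti and Sengupta [SBS25] observe that a symmetric Jacobian constrains the weights of an attention layer.

The closest approximation results are universality theorems. Log-sum-exp functions approximate convex functions, and their differences approximate continuous functions [CGP20a, CGP20b]. Chaudhari, Pranav and Moura [CPM25] prove the corresponding statements for gradients, using exponentially many neurons. Our conservative construction borrows the difference of two log-sum-exp functions from these papers. To our knowledge, no superlinear width lower bound was known for general conservative softmax networks on targets that unconstrained ones approximate at linear width.

The closest algebraic work is due to Ruppert [Rup86] and Gao [Gao03], who relate closed one-forms with a given polynomial denominator to the factors of that polynomial. We allow real exponents, and our bound depends on the number of terms rather than the degree.

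### 2.3 Limits of Shallow Generative Models

Mixtures can need exponentially many components to represent products of mixtures [MM15]. Dogariu and Bruna [DB26] construct distributions that are hard for shallow score networks. Our distributions are easy for shallow networks, and the difficulty comes only from the constraint. Trained denoisers have also been observed to be close to linear ones [LDQ24].

**Roadmap.** Section 3 fixes the setting and Section 4 states the results. Section 5 explains the main lemmas. Section 6 treats the score-matching loss over time, and Section 7 concludes. Complete proofs are in the appendix.

## 3 Preliminary

**Notations.** We write $e_i$ for the standard basis vectors and $u\wedge z:=uz^\top-zu^\top$. Norms of vectors are Euclidean. Norms and inner products of functions of one variable are those of $L^2(p)$, with $p$ defined below. Asymptotic notation refers to $d\to\infty$.

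### 3.1 Model and Data

**Model.** A softmax network of width $m$ has keys $w_r\in\mathbb R^d$, values $a_r\in\mathbb R^d$ and biases $b_r\in\mathbb R$, for $r\in[m]$. We set

$$g(x):=\log\sum_{r}e^{\langle w_r,x\rangle+b_r},\qquad \mathcal S_r(x):=e^{\langle w_r,x\rangle+b_r-g(x)},$$

$$F(x):=\sum_r\mathcal S_r(x)a_r,\qquad \xi(x):=\nabla g(x)=\sum_r\mathcal S_r(x)w_r .$$

The maps $F$ and $\xi$ are bounded and real analytic. Their Jacobians are

$$J=\sum_r\mathcal S_ra_rw_r^\top-F\xi^\top,\qquad \Sigma=\sum_r\mathcal S_rw_rw_r^\top-\xi\xi^\top. \tag{1}$$

A *sign network* has $a_r\in\{-m,m\}^d$ for all $r$. This is the diffusion model of [CLSS24] at a fixed positive time, where the time coordinate of the input supplies the biases.

**Definition 3.1 (Conservative).** A network is *conservative* if $F$ is a gradient. Equivalently, $J(x)$ is symmetric for all $x$.

**Definition 3.2 (Untying rank).** The *untying rank* $\rho$ is the least dimension of a subspace $U$ such that, for some $c\in\mathbb R$ and $\beta\in\mathbb R^d$,

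$$F(x)-c\,\xi(x)-\beta\in U\qquad\text{for all }x .$$

The network is *tied* if $\rho=0$.

Tied networks are conservative. If the keys are distinct, the functions $\mathcal S_r$ are linearly independent, and the condition above says that $a_r-cw_r-\beta\in U$ for all $r$.

**Data.** Let $\mu$ be a law on $\mathbb R$ with variance $v>0$, such that $\Lambda(\omega):=\log\int e^{\omega x}\mu(\mathrm dx)$ is finite for all real $\omega$. Fix $\tau>0$. Let $X\sim\mu^{\otimes d}$ and $Y:=X+\tau G$, where $G\sim\mathcal N(0,I_d)$ is independent of $X$. Let $p$ be the density of $Y_1$. Tweedie's formula gives

$$\varphi(y):=\mathbb E[X_1\mid Y_1=y]=y+\tau^2(\log p)'(y). \tag{2}$$

The function $\varphi$ is nondecreasing, because $\tau^2\varphi'$ is a conditional variance. The optimal denoiser is $F_*(y):=(\varphi(y_1),\dots,\varphi(y_d))$, and we define

$$\mathrm{err}(F):=\frac1d\,\mathbb E\|F(Y)-F_*(Y)\|^2 .$$

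The score estimate $(F(y)-y)/\tau^2$ has error $\tau^{-4}\mathrm{err}(F)$ per coordinate. It is a gradient exactly when $F$ is.

### 3.2 Critical Accuracy

**Definition 3.3 (Critical accuracy).** Let $\mathcal P$ be the set of finite sums $q(y)=\sum_k\alpha_ke^{\omega_ky}$ with $\alpha_k>0$ and $\omega_k\in\mathbb R$, including the empty sum. Let $\mathcal C$ be the closure of $\{q':q\in\mathcal P\}$ in $L^2(p)$. We define

$$\Delta:=\min_{\psi\in\mathcal C}\|\psi-\varphi\|^2,\qquad \Delta_{\rm lin}:=\min_{\psi\text{ affine}}\|\psi-\varphi\|^2,\qquad V:=\operatorname{Var}\varphi(Y_1).$$

None of these numbers depends on $d$.

## 4 Main Results

Let $m_{\rm free}\le m_{\rm cons}\le m_{\rm tied}$ be the least widths of an arbitrary, a conservative and a tied softmax network with $\mathrm{err}(F)\le\epsilon$.

**Theorem 4.1 (Main result).** *The following bounds hold with constants that depend only on $\mu,\tau,\epsilon$.*

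- *Part 1. If $0<\epsilon<\Delta$, then*
$$m_{\rm free}=\Theta(d),\qquad m_{\rm cons}=\Theta(d^2),\qquad m_{\rm tied}=\exp(\Theta(d)).$$
- *Part 2. If $\Delta<\epsilon<V$, then all three widths are $\Theta(d)$.*

*Both parts remain true if only sign networks are allowed.*

The proof is in Appendix D.2. The next statement, proved in Appendix B.2, shows that Part 1 applies to every non-Gaussian law.

**Proposition 4.2 (Value of $\Delta$).**

- *Part 1. We have $\Delta\le\Delta_{\rm lin}<V$.*
- *Part 2. We have $\Delta=0$ if and only if $\mu$ is Gaussian.*
- *Part 3. If $\mu$ is centered and $\omega\Lambda'(\omega)\le v\omega^2$ for all $\omega$, then $\Delta=\Delta_{\rm lin}$. This covers the uniform laws on $\{-1,1\}$ and on $[-1,1]$.*

On the discrete or solid cube, a conservative softmax network therefore needs $\Omega(d^2)$ neurons to beat the best linear denoiser by any fixed margin. With $O(d^2)$ neurons it reaches any fixed accuracy.

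The quadratic lower bound comes from the following structure theorem, proved in Appendix A.

**Theorem 4.3 (Rigidity).** *Consider a conservative softmax network of width $m$ whose keys have an affine hull of dimension $D$. Then*

$$\rho\le D\qquad\text{and}\qquad\rho D\le 8m .$$

*In particular, $\rho\le\sqrt{8m}$. Conversely, for all integers $1\le\rho\le D/2$, some conservative network with these parameters has width at most $2\rho D$.*

## 5 Technical Overview

By Eq. (1), a conservative network satisfies

$$\xi(x)\wedge F(x)=\sum_r\mathcal S_r(x)\,w_r\wedge a_r .$$

The left side comes from differentiating the denominator. The right side stays in a fixed space of dimension at most $m$. We show that each new independent pair $(\xi(x),F(x))$ uses up, on average, at least $D/2$ dimensions of this space. So $F$ is parallel to $\xi$ modulo a small subspace. A second dimension count and a growth argument show that the ratio is constant, which gives Theorem 4.3.

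It remains to understand networks that are almost tied.

**Lemma 5.1 (Small untying rank $\Rightarrow$ error at least $\Delta$).** *Consider a sequence of softmax networks in dimensions $d\to\infty$, and assume that*

- *the widths satisfy $\log m=o(d)$;*
- *the untying ranks satisfy $\rho=o(d)$.*

*Then $\liminf\mathrm{err}(F)\ge\Delta$.*

The proof (Appendix C) depends on the tying constant $c$. If $c$ stays bounded, then $e^{o(d)}$ values are too few for the output to correlate with the input. If $|c|\to\infty$, we restrict the network to a line that is orthogonal to $U$ and almost parallel to a coordinate axis. On this line it has the form $c(\log Q)'$ with $Q\in\mathcal P$. Its limits lie in $\mathcal C$ when $c>0$, and are nonincreasing when $c<0$.

The upper bounds are explicit (Appendix D.1).

**Lemma 5.2 (Constructions).** *For each $\epsilon>0$, error at most $\epsilon$ is achieved by*

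- *a sign network of width $O(d)$;*
- *a conservative sign network of width $O(d^2)$;*
- *a tied sign network of width $\exp(O(d))$, and of width $O(d)$ if $\epsilon>\Delta$.*

### 5.1 Technical Novelty and Comparison to the Existing Literature

A general-position argument in the style of [Sar19] gives the wrong answer to $(*)$. We have

$$J-J^\top=\sum_{r<s}\mathcal S_r\mathcal S_s\,(a_r-a_s)\wedge(w_r-w_s).$$

Suppose that the sums $w_r+w_s$ are distinct and no three keys are collinear. Then symmetry forces $a_r-a_s=c_{rs}(w_r-w_s)$, and summing around triangles shows that all $c_{rs}$ agree. The network is tied, so it needs exponential width. All efficient conservative networks thus have degenerate keys, and Theorem 4.3 has to control every possible cancellation among them.

A counting argument for mixture components is also insufficient, because the constant $c$ is free. For example, Gaussian data carry $\Theta(d)$ nats of information through the noise, yet tied networks of width $O(d)$ denoise them to any fixed accuracy. The obstruction is the shape of the cone $\mathcal C$, whose elements have the Lévy–Khintchine form.

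## 6 Extension on Diffusion

### 6.1 Preliminary of Diffusion

Let $X$ be uniform on $\{-1,1\}^d$. The Ornstein–Uhlenbeck forward process has marginals $x(t)=e^{-t}X+\sigma_tG$ with $\sigma_t^2=1-e^{-2t}$, and we write $p_t$ for their densities. A denoiser $F(t,x)$ defines the score estimate

$$s_F(t,x):=\frac{e^{-t}F(t,x)-x}{\sigma_t^2}.$$

Fix $0<T_0<T$ and a positive continuous weight $\lambda$. The loss per coordinate is

$$\mathcal L(s):=\frac1d\int_{T_0}^T\lambda(t)\,\mathbb E\|s(t,x(t))-\nabla\log p_t(x(t))\|^2\,\mathrm dt .$$

Let $\mathcal L_0$ be the loss of $s(t,x)=-x$, the score of pure noise. It is positive and independent of $d$.

### 6.2 Main Result of Diffusion

**Theorem 6.1 (Score estimation).** *Fix $\epsilon>0$.*

- *Part 1. Some sign network with input $(t,x)$, no biases and width $O(d)$ has $\mathcal L(s_F)\le\epsilon$.*
- *Part 2. Some sign network with input $(t,x)$, biases and width $O(d^2)$ is conservative in $x$ for every $t$ and has $\mathcal L(s_F)\le\epsilon$.*
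- *Part 3. Suppose that each $F(t,\cdot)$ is a conservative softmax network of width $o(d^2)$, whose parameters may be any measurable functions of $t$. Then $\liminf_{d\to\infty}\mathcal L(s_F)\ge\mathcal L_0$.*

Part 1 uses exactly the architecture of [CLSS24].

*Proof sketch.* The constructions of Lemma 5.2 also work with exponentials in $(t,x)$. For Part 3, the best affine denoiser has score estimate $-x$, so we apply Theorem 4.3, Lemma 5.1 and Proposition 4.2 at each time. The full proof is in Appendix E.

## 7 Conclusion

We determined the width that a softmax denoiser needs on product data when it is unconstrained, conservative or tied. Below an explicit accuracy these widths are linear, quadratic and exponential in the dimension. Thus softmax and elementwise activations, which have similar training guarantees, behave very differently once the estimate must be a score.

# Appendix

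**Roadmap.** Appendix A proves rigidity, and Appendix B describes the cone $\mathcal C$. Appendix C proves Lemma 5.1. Appendix D gives the constructions and proves the main theorem. Appendix E treats diffusion, and Appendix F discusses variants and limitations.

## A Rigidity

We first normalize the network. Translating all keys, or all values, changes neither $\rho$, $D$ nor the symmetry of $J$. So we may assume that $w_1=0$ and $F(0)=0$.

Let $W$ be the span of the keys. The functions $F$ and $g$ depend only on the projection of $x$ onto $W$, so $J$ vanishes on $W^\perp$. By symmetry, the range of $J$ lies in $W$, and hence $F$ takes values in $W$. Projecting the values onto $W$ therefore leaves $F$ unchanged.

From now on we work in $W=\mathbb R^D$. This gives $\rho\le D$, and the covariance matrix $\Sigma(x)$ is positive definite for every $x$.

Choose a maximal sequence of points $x_1,\dots,x_k$, possibly empty, such that the $2k$ vectors $\xi(x_j),F(x_j)$ are linearly independent. Let $U_j$ be the span of the first $j$ pairs, and let $\Pi_j$ be the orthogonal projection onto $U_j^\perp$. Write $U:=U_k$ and $\Pi:=\Pi_k$. By maximality,

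$$\Pi\xi(x)\text{ and }\Pi F(x)\text{ are linearly dependent for every }x. \tag{3}$$

### A.1 Counting Independent Pairs

The following count of tangent directions is in the spirit of Terracini's lemma on secant varieties.

**Lemma A.1.** *We have $m\ge k(D-k)$.*

*Proof.* Let $\mathcal A:=\operatorname{span}\{w_r\wedge a_r:r\in[m]\}$. By Eq. (1) and $J=J^\top$, we have $\xi(x)\wedge F(x)\in\mathcal A$ for all $x$. Differentiating at $x$ in the direction $\Sigma(x)^{-1}u$ gives

$$u\wedge F(x)+\xi(x)\wedge J(x)\Sigma(x)^{-1}u\in\mathcal A\qquad\text{for all }u\in\mathbb R^D. \tag{4}$$

Put $\mathcal A_j:=\Pi_j\mathcal A\Pi_j$. The map $A\mapsto\Pi_jA\Pi_j$ sends $\mathcal A_{j-1}$ onto $\mathcal A_j$. We bound the dimension of its kernel from below.

Let $\bar\xi:=\Pi_{j-1}\xi(x_j)$ and $\bar F:=\Pi_{j-1}F(x_j)$. These vectors are independent and lie in $U_j$. By Eq. (4), the kernel contains

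$$\gamma\,\bar\xi\wedge\bar F+u\wedge\bar F+\bar\xi\wedge\Pi_{j-1}J(x_j)\Sigma(x_j)^{-1}u\qquad\text{for all }\gamma\in\mathbb R,\ u\in U_j^\perp .$$

Suppose that this matrix is zero. Multiply it on both sides by the projection onto $\bar\xi^\perp$. We get $u\wedge F^\circ=0$, where $F^\circ\ne0$ is the component of $\bar F$ orthogonal to $\bar\xi$. Since $u\perp F^\circ$, this forces $u=0$, and then $\gamma=0$.

The kernel thus has dimension at least $D-2j+1$. Therefore

$$m\ge\dim\mathcal A\ge\sum_{j=1}^k(D-2j+1)=k(D-k).\qquad\square$$

### A.2 The Ratio Is Constant

**Lemma A.2.** *If $(D-2k)^2>4m$, then $\Pi F=c\,\Pi\xi$ on $\mathbb R^D$ for some constant $c$.*

*Proof.* Let $\zeta:=\Pi\xi$. Its differential $\Pi\Sigma$ maps onto $U^\perp\neq\{0\}$, so $\zeta$ is an open map into $U^\perp$. Choose an open ball $B$ on which $\zeta\ne0$. By (3), we have $\Pi F=\theta\zeta$ on $B$ for an analytic scalar function $\theta$.

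**Directions in $U^\perp$.** On $B$ we have

$$\zeta\,(\Pi\nabla\theta)^\top=\Pi(J-\theta\Sigma)\Pi=\sum_r\mathcal S_r\,\Pi(a_r-\theta w_r)w_r^\top\Pi,$$

where the first step differentiates $\Pi F=\theta\zeta$, and the second step uses Eq. (1) and $\Pi F-\theta\zeta=0$.

The middle expression is symmetric, so $\Pi\nabla\theta$ is a multiple of $\zeta$. The last expression lies in the fixed space

$$\mathcal B:=\operatorname{span}\{\Pi a_rw_r^\top\Pi,\ \Pi w_rw_r^\top\Pi:r\in[m]\},\qquad\dim\mathcal B\le2m .$$

Suppose that $\Pi\nabla\theta\ne0$ at some point of $B$. Then $\zeta\zeta^\top\in\mathcal B$ near that point. Since $\zeta$ is open, $\mathcal B$ contains $zz^\top$ for all $z$ in a nonempty open subset of $U^\perp$. These matrices span all symmetric matrices on $U^\perp$, a space of dimension at least $(D-2k)^2/2>2m$. This is a contradiction. Hence $\partial_z\theta=0$ on $B$ for every $z\in U^\perp$.

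**All directions.** Fix $x_0\in B$, a nonzero $z\in U^\perp$ and any $u\in\mathbb R^D$. On $B$ we have

$$\partial_z\langle F,u\rangle=\partial_u\langle F,z\rangle=\partial_u(\theta\,\partial_zg)=\partial_z\big(g\,\partial_u\theta+\theta\,\partial_ug\big),$$

where the first step is the symmetry of $J$, the second step is $\Pi F=\theta\zeta$, and the third step uses $\partial_z\theta=\partial_z\partial_u\theta=0$.

Both $\theta$ and $\partial_u\theta$ are constant on the segment of $B$ through $x_0$ in direction $z$. So the function

$$t\mapsto\langle F(x_0+tz),u\rangle-\theta(x_0)\langle\xi(x_0+tz),u\rangle-\partial_u\theta(x_0)\,g(x_0+tz)$$

is constant near $t=0$. By analyticity, it is constant on $\mathbb R$. Its first two terms are bounded. The function $g$ is strictly convex, so it is unbounded on the line. It follows that $\partial_u\theta(x_0)=0$.

Thus $\theta$ equals a constant $c$ on $B$. The identity $\Pi F=c\,\Pi\xi$ extends to $\mathbb R^D$ by analyticity. $\square$

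### A.3 Proof of Theorem 4.3

If $(D-2k)^2\le4m$, then Lemma A.1 gives

$$\rho D\le D^2=(D-2k)^2+4k(D-k)\le8m .$$

Otherwise, Lemma A.2 gives $\rho\le2k$. Since $2k\le D$, we obtain $\rho D\le4k(D-k)\le4m$.

For the converse we use a product construction. Let $Z_+=\sum_re^{\langle w_r,x\rangle+b_r}$ and $Z_-=\sum_se^{\langle w'_s,x\rangle+b'_s}$. For each pair $(r,s)$, take a neuron with key $w_r+w'_s$, bias $b_r+b'_s$ and value $c(w_r-w'_s)$. The softmax weights factor, so this network satisfies

$$g=\log Z_++\log Z_-,\qquad F=c\nabla\log Z_+-c\nabla\log Z_- . \tag{5}$$

Given $1\le\ell\le D/2$, take $c=1$, $Z_+=1+\sum_{i\le\ell}e^{x_i}$ and $Z_-=1+\sum_{\ell<i\le D}e^{x_i}$. The width is $(\ell+1)(D-\ell+1)\le2\ell D$. For any scalar $c'$,

$$F-c'\xi=(1-c')\nabla\log Z_+-(1+c')\nabla\log Z_- .$$

The two gradients range independently over open subsets of complementary coordinate subspaces. Hence $\rho=\min\{\ell,D-\ell\}=\ell$. $\square$

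## B Critical Accuracy

### B.1 Structure of the Cone

The set $\mathcal C$ is a closed convex cone. It contains every constant $\beta$, which is the limit of $\beta e^{\omega y}$ as $\omega\to0$ with the sign of $\beta$. Define

$$\chi_\omega(y):=\int_0^ye^{\omega s}\,\mathrm ds .$$

For $\omega\ne0$ we have $\chi_\omega=(\omega^{-2}e^{\omega y})'-1/\omega\in\mathcal C$. The map $\omega\mapsto\chi_\omega$ is continuous into $L^2(p)$, because $p$ has all exponential moments. So $\chi_0(y)=y$ also lies in $\mathcal C$.

The next lemma is a version of the classical compactness proof of the Lévy–Khintchine formula.

**Lemma B.1.** *Assume that*

- *$q_n\in\mathcal P$ for all $n$;*
- *$q_n'\to\psi$ almost everywhere, where $\psi\in L^2(p)$.*

*Then $\psi=\beta+\int\chi_\omega\,\pi(\mathrm d\omega)$ almost everywhere, for a constant $\beta$ and a finite positive measure $\pi$ with all exponential moments. Moreover, $\psi\in\mathcal C$.*

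*Proof.* Write $q_n''(y)=\int e^{\omega y}\pi_n(\mathrm d\omega)$ with $\pi_n\ge0$. The functions $q_n'$ are nondecreasing and converge almost everywhere, so they are uniformly bounded on compact sets. For $R\ge1$,

$$\int e^{(R-1)|\omega|}\,\pi_n(\mathrm d\omega)\le\int_{-R}^Rq_n''=q_n'(R)-q_n'(-R).$$

So every exponential moment of $\pi_n$ is bounded in $n$. Along a subsequence, $\pi_n\to\pi$ weakly and $q_n'(0)\to\beta$. By uniform integrability,

$$q_n'(y)=q_n'(0)+\int\chi_\omega(y)\,\pi_n(\mathrm d\omega)\ \longrightarrow\ \beta+\int\chi_\omega(y)\,\pi(\mathrm d\omega).$$

This proves the representation.

The functions $\psi_N:=\beta+\int_{[-N,N]}\chi_\omega\,\pi(\mathrm d\omega)$ lie in $\mathcal C$, as $L^2(p)$ limits of Riemann sums. Every $\chi_\omega(y)$ has the sign of $y$, so $|\psi_N-\beta|\le|\psi-\beta|$. Dominated convergence gives $\psi_N\to\psi$ in $L^2(p)$. $\square$

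### B.2 Proof of Proposition 4.2

**Proof of Part 1.** We have $\operatorname{Cov}(\varphi(Y_1),Y_1)=v$. So the best affine approximation of $\varphi$ has slope $\kappa:=v/(v+\tau^2)>0$. It lies in $\mathcal C$, and it is strictly better than every constant.

**Proof of Part 2.** If $\mu$ is Gaussian, then $\varphi$ is affine and $\Delta=0$.

Conversely, let $\Delta=0$. Then $\varphi$ is an almost everywhere limit of functions $q_n'$. Lemma B.1 and continuity give $\varphi'(y)=\int e^{\omega y}\pi(\mathrm d\omega)$. If $\pi$ has mass away from $0$, then $\int_0^y\varphi$ tends to $+\infty$ exponentially fast in at least one direction. But $p$ is bounded, so Eq. (2) gives

$$\int_0^y\varphi=\frac{y^2}2+\tau^2\log\frac{p(y)}{p(0)}\le\frac{y^2}2+O(1). \tag{6}$$

Hence $\varphi$ is affine and $p$ is Gaussian. Dividing characteristic functions shows that $\mu$ is Gaussian.

**Proof of Part 3.** Let $h(y):=\varphi(y)-\kappa y$, so that $\|h\|^2=\Delta_{\rm lin}$ and $\langle h,y\rangle=0$. We have

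$$\langle h,\omega e^{\omega y}\rangle=\omega\,\mathbb E[(X_1-\kappa Y_1)e^{\omega Y_1}]=(1-\kappa)\big(\omega\Lambda'(\omega)-v\omega^2\big)\,\mathbb Ee^{\omega Y_1}\le0,$$

where the first step is the definition of $\varphi$, the second step uses $\kappa\tau^2=(1-\kappa)v$, and the last step is the hypothesis.

So $\langle h,\psi\rangle\le0$ for every $\psi\in\mathcal C$, and

$$\|\psi-\varphi\|^2=\|h\|^2-2\langle h,\psi\rangle+\|\psi-\kappa y\|^2\ge\Delta_{\rm lin}.$$

For the two examples, the hypothesis reads $\tanh\omega\le\omega$ and $\coth\omega-1/\omega\le\omega/3$ for $\omega>0$. $\square$

## C Lower Bound for Almost Tied Networks

We prove Lemma 5.1. Index the networks by $n$, which we omit when possible. We may assume that the lower limit of the errors is a finite number $\epsilon$. After passing to a subsequence, $\mathrm{err}(F)\to\epsilon$. In particular, $\mathbb E\|F(Y)\|^2=O(d)$.

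Take $U,c,\beta$ from Definition 3.2, and let $\Pi$ be the orthogonal projection onto $U^\perp$. Then

$$\Pi F=\Pi(c\nabla g+\beta). \tag{7}$$

After passing to a further subsequence, either $c$ is bounded, or $c\to+\infty$, or $c\to-\infty$. Since $V\ge\Delta$, the following two claims prove the lemma.

### C.1 Bounded Tying Constant

**Claim C.1.** *If $c$ is bounded, then $\epsilon\ge V$.*

*Proof.* Let $u_r:=\Pi(cw_r+\beta)$ and $H:=\Pi F=\sum_r\mathcal S_ru_r$. Then

$$\sum_r\mathcal S_r\|u_r\|^2=\|H\|^2+c^2\operatorname{tr}(\Pi\Sigma)=\|H\|^2+c\operatorname{div}H .$$

Gaussian integration by parts gives $\mathbb E\operatorname{div}H(Y)=\tau^{-1}\mathbb E\langle H(Y),G\rangle=O(d)$. Therefore $\mathbb E\sum_r\mathcal S_r(Y)\|u_r\|^2=O(d)$.

Fix a bounded function $h$ with $\mathbb Eh(Y_1)=0$, and let $\mathbf h:=(h(Y_i))_{i\in[d]}$. We have

$$|\mathbb E\langle H(Y),\mathbf h\rangle|\le\Big(\mathbb E\sum_r\mathcal S_r(Y)\|u_r\|^2\Big)^{1/2}\Big(\mathbb E\max_{r:u_r\ne0}\frac{\langle u_r,\mathbf h\rangle^2}{\|u_r\|^2}\Big)^{1/2}=O\big(\sqrt{d\log(2m)}\big),$$

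where the first step is the Cauchy–Schwarz inequality, and the second step uses Hoeffding's inequality and a union bound.

Also $\mathbb E\|(I-\Pi)\mathbf h\|^2=\rho\|h\|^2$, so $|\mathbb E\langle F(Y)-H(Y),\mathbf h\rangle|=O(\sqrt{d\rho})$. Together these give $\mathbb E\langle F(Y),\mathbf h\rangle=o(d)$. Hence

$$\mathrm{err}(F)\ge\frac1d\,\mathbb E\big[2\langle F_*(Y)-F(Y),\mathbf h\rangle-\|\mathbf h\|^2\big]=2\langle\varphi,h\rangle-\|h\|^2-o(1).$$

Let $n\to\infty$, and then let $h\to\varphi-\mathbb E\varphi(Y_1)$ in $L^2(p)$. $\square$

### C.2 Unbounded Tying Constant

**Claim C.2.** *If $c\to-\infty$, then $\epsilon\ge V$. If $c\to+\infty$, then $\epsilon\ge\Delta$.*

*Proof.* **Choice of a direction.** Let $\delta:=\rho/d\to0$. We have

$$\sum_i(1-\Pi_{ii})=\delta d,\qquad\sum_i\mathbb E\langle F(Y)-F_*(Y),\Pi e_i\rangle^2\le d\cdot\mathrm{err}(F).$$

At least $(1-\sqrt\delta)d$ indices satisfy $\Pi_{ii}\ge1-\sqrt\delta$. For one of them, the term in the second sum is at most $\mathrm{err}(F)/(1-\sqrt\delta)$. Relabel it as $i=1$, and put

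$$u:=\Pi e_1/\Pi_{11}=(1,u'),\qquad R(y):=\langle F(y)-F_*(y),u\rangle .$$

Then $u\in U^\perp$, $\|u'\|^2=1/\Pi_{11}-1\to0$, and $\mathbb ER(Y)^2\le\epsilon+o(1)$.

**Restriction to a line.** Write $Y=(Y_1,Y')$ and let $\widetilde Y:=(0,Y')+Y_1u$. Given $Y_1$ and $X$, the last $d-1$ coordinates of $Y$ and of $\widetilde Y$ are Gaussian with covariance $\tau^2I$, and their means differ by $Y_1u'$. Hence the total variation distance between the two laws satisfies

$$\mathrm{TV}(Y,\widetilde Y)\le\|u'\|\,\mathbb E|Y_1|/\tau\to0. \tag{8}$$

For $z=(z_2,\dots,z_d)$, define

$$\psi_z(t):=\langle F((0,z)+tu),u\rangle-\sum_{j\ge2}u_j\varphi(z_j).$$

Then $R(\widetilde Y)=\psi_{Y'}(Y_1)-\varphi(Y_1)-\mathcal E$, where

$$\mathcal E:=\sum_{j\ge2}u_j\big(\varphi(Y_j+Y_1u_j)-\varphi(Y_j)\big).$$

We show that $\mathcal E\to0$ in probability. For $|s|\le\tau$, a Gaussian change of measure and the Cauchy–Schwarz inequality give

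$$|\mathbb E[\varphi(Y_j+s)-\varphi(Y_j)]|\le\|\varphi\|\,(e^{s^2/\tau^2}-1)^{1/2}\le2\|\varphi\|\,|s|/\tau .$$

Since $\varphi$ is nondecreasing, every term of $\mathcal E$ has the sign of $Y_1$. So for each fixed $t$ and all large $n$,

$$\mathbb E\big[|\mathcal E|\;\big|\;Y_1=t\big]\le2\|\varphi\|\,|t|\,\|u'\|^2/\tau\to0 .$$

Dominated convergence now gives $\mathbb E\min\{1,|\mathcal E|\}\to0$.

For fixed $M$, the function $s\mapsto\min\{M,s^2\}$ is bounded and Lipschitz. Together with Eq. (8), this yields

$$\limsup_n\ \mathbb E\min\{M,(\psi_{Y'}(Y_1)-\varphi(Y_1))^2\}\le\epsilon .$$

The same bound holds with $M=M_n$, if $M_n\to\infty$ slowly enough. Because $Y'$ is independent of $Y_1$, we can choose points $z_n$ such that $\psi_n:=\psi_{z_n}$ satisfies

$$\limsup_n\int\min\{M_n,(\psi_n-\varphi)^2\}\,p\le\epsilon. \tag{9}$$

**Passage to the limit.** By Eq. (7) and $u\in U^\perp$, the function $\psi_n(t)$ equals $c_n\frac{\mathrm d}{\mathrm dt}g((0,z_n)+tu)$ plus a constant. Since $c_n\ne0$, this constant can be absorbed by shifting all exponents. Thus

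$$\psi_n=c_n(\log Q_n)'\qquad\text{for some }Q_n\in\mathcal P\text{ with }Q_n(0)=1 .$$

The function $\log Q_n$ is convex, so $\psi_n$ is monotone.

The sequence $\psi_n(t)$ is bounded for each $t$. Indeed, monotonicity gives $|\psi_n|\ge|\psi_n(t)|$ on $[t-1,t]$ or on $[t,t+1]$, so an unbounded subsequence would contradict (9). By Helly's selection theorem, a subsequence converges pointwise and locally boundedly to a function $\psi$. Fatou's lemma and (9) give $\|\psi-\varphi\|^2\le\epsilon$.

If $c_n\to-\infty$, then $\psi$ is nonincreasing. Its covariance with $\varphi$ is at most zero, so $\epsilon\ge\|\psi-\varphi\|^2\ge V$.

If $c_n\to+\infty$, then $Q_n(t)=\exp(c_n^{-1}\int_0^t\psi_n)\to1$. Hence

$$(c_nQ_n)'=\psi_nQ_n\to\psi\qquad\text{pointwise}.$$

Since $c_nQ_n\in\mathcal P$, Lemma B.1 gives $\psi\in\mathcal C$. Therefore $\epsilon\ge\Delta$. $\square$

## D Optimal Width

### D.1 Proof of Lemma 5.2

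**Approximation in one variable.** The functions $e^{\omega y}$ with $\omega\ne0$ span a dense subspace of $L^2(p)$. Indeed, if $h$ is orthogonal to all of them, then the Laplace transform of $hp$ is entire and vanishes on the real line, so $h=0$. Separating terms by sign, we obtain $q_+,q_-\in\mathcal P$ with

$$\|q_+'-q_-'-\varphi\|^2<\epsilon .$$

If $\epsilon>\Delta$, we can take $q_-=0$. Let $K$ be the total number of terms of $q_+$ and $q_-$. For a constant $L$ chosen below, set

$$c:=Ld,\qquad Z_\pm(x):=1+\frac1c\sum_{j=1}^dq_\pm(x_j).$$

**Unconstrained network.** Take one neuron with zero key, bias and value. For each $j\in[d]$ and each term $\alpha e^{\omega y}$ of $q_\pm$, add a neuron with key $\omega e_j$, bias $\log(\alpha/c)$ and value $\pm c\omega e_j$. The width is $1+Kd$, and

$$F_i(x)=\frac{q_+'(x_i)-q_-'(x_i)}{Z_+(x)+Z_-(x)-1}.$$

**Conservative network.** Apply Eq. (5) to $Z_+$ and $Z_-$. The width is at most $(1+Kd)^2$, and

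$$F_i(x)=\frac{q_+'(x_i)}{Z_+(x)}-\frac{q_-'(x_i)}{Z_-(x)} .$$

If $q_-=0$, this network is tied and has width $1+Kd$.

**Error.** Each of the three denominators $Z$ satisfies $0\le1-1/Z\le Z-1$. Minkowski's inequality gives $\|Z(Y)-1\|_{L^4}\le\|q_++q_-\|_{L^4(p)}/L$. By Hölder's inequality, both networks satisfy

$$\|F_i(Y)-(q_+'-q_-')(Y_i)\|_{L^2}\le\frac1L\big(\|q_+'\|_{L^4(p)}+\|q_-'\|_{L^4(p)}\big)\|q_++q_-\|_{L^4(p)} .$$

A large $L$, independent of $d$, gives $\mathrm{err}(F)\le\epsilon$.

**Tied network for small $\epsilon$.** Let $\mu_n\to\mu$ weakly, where each $\mu_n$ has finite support. Let $p_n$ and $\varphi_n$ be the corresponding density and denoiser. Then $p_n\to p$ and $p_n'\to p'$ pointwise, so $\varphi_n\to\varphi$ pointwise.

The convex functions $\int_0^y\varphi_n$ vanish at $0$ and satisfy the upper bound (6) uniformly in $n$. By convexity, their absolute values satisfy the same bound, and $|\varphi_n(y)|=O(1+|y|)$ uniformly in $n$. Dominated convergence gives an $n$ with $\|\varphi_n-\varphi\|^2\le\epsilon$.

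Now $\varphi_n=\tau^2(\log Q)'$, where

$$Q(y):=\int e^{(xy-x^2/2)/\tau^2}\mu_n(\mathrm dx)\in\mathcal P .$$

The network with $e^{g(x)}=\prod_iQ(x_i)$ and $a_r=\tau^2w_r$ is tied. It has error at most $\epsilon$ and width $|\operatorname{supp}\mu_n|^d$.

**Conversion to sign networks.** Suppose that a value is a convex combination $a_r=\sum_l\gamma_la_{r,l}$ with all $\gamma_l>0$. Replace the neuron by neurons with key $w_r$, biases $b_r+\log\gamma_l$ and values $a_{r,l}$. This changes neither $F$ nor $g$.

In the polynomial-width constructions, each value has at most two nonzero entries, of size at most $C_0d$ for a constant $C_0$. If $m\ge C_0d$, such a vector is a convex combination of at most eight points of $\{-m,m\}^d$: choose the two relevant signs independently, and give all other coordinates one common fair sign. So a network of width $m_0$ becomes a sign network of width exactly $m=\max\{8m_0,\lceil C_0d\rceil\}$, after splitting some neurons into identical copies if needed.

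In the exponential construction, the entries of the values are bounded by a constant. By Carathéodory's theorem, $d+1$ vertices suffice for each value, and the width remains $\exp(O(d))$. $\square$

### D.2 Proof of Theorem 4.1

Lemma 5.2 gives all the upper bounds, already for sign networks. We prove the lower bounds for arbitrary values.

**Linear lower bound.** The range of $F$ lies in an affine subspace of dimension at most $m-1$. Let $\Pi$ project onto the orthogonal complement of its direction space. Then $\Pi F$ is constant. The covariance of $F_*(Y)$ is $VI_d$, so

$$d\cdot\mathrm{err}(F)\ge V\operatorname{tr}\Pi\ge V(d-m+1).$$

Thus $m_{\rm free}\ge(1-\epsilon/V)d$. This completes Part 2 and the first claim of Part 1.

**Quadratic lower bound.** Let $\epsilon<\Delta$, and suppose that $m_{\rm cons}/d^2\to0$ along a sequence of dimensions. Along this sequence $\log m=o(d)$, and Theorem 4.3 gives $\rho=o(d)$. Lemma 5.1 then gives $\epsilon\ge\Delta$, a contradiction.

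**Exponential lower bound.** Tied networks have $\rho=0$. If $d^{-1}\log m_{\rm tied}\to0$ along a sequence, then Lemma 5.1 gives the same contradiction. $\square$

## E Diffusion

We prove Theorem 6.1. Let $\varphi(t,y):=\mathbb E[X_1\mid x_1(t)=y]$ and $\widetilde\lambda(t):=\lambda(t)e^{-2t}\sigma_t^{-4}$. By Tweedie's formula,

$$\mathcal L(s_F)=\int_{T_0}^T\widetilde\lambda(t)\,\frac1d\sum_i\mathbb E\big(F_i(t,x(t))-\varphi(t,x_i(t))\big)^2\,\mathrm dt. \tag{10}$$

Define the finite measure $\nu(\mathrm dt,\mathrm dy):=\widetilde\lambda(t)\,\mathrm dt\,\Pr[x_1(t)\in\mathrm dy]$ on $[T_0,T]\times\mathbb R$. It has all exponential moments. The Laplace transform argument of Appendix D.1 shows that each of the families

$$\{e^{\eta t+\omega y}:\eta\in\mathbb R,\ \omega\neq0\}\qquad\text{and}\qquad\{ye^{\eta t+\omega y}:\eta,\omega\in\mathbb R\}$$

has dense span in $L^2(\nu)$.

**Proof of Part 1.** Combinations of the functions $e^{\eta t+\omega y}$ with even integer coefficients form an additive group. For every real $\gamma$, its closure contains

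$$\lim_{N\to\infty}2N\big(e^{\eta t+(\omega+\gamma/(2N))y}-e^{\eta t+\omega y}\big)=\gamma\,ye^{\eta t+\omega y}.$$

So the group is dense. Choose $h=\sum_{k=1}^K2s_ke^{\eta_kt+\omega_ky}$, with signs $s_k\in\{-1,1\}$ and repetitions allowed, such that $\|h-\varphi\|_{L^2(\nu)}^2<\epsilon$.

Let $m:=2Ld$ for an integer $L\ge2K$. For each $j\in[d]$ and $k\in[K]$, use two neurons with key $(\eta_k,\omega_ke_j)$ whose values lie in $\{-m,m\}^d$ and sum to $2ms_ke_j$. Give the remaining neurons zero keys and values in opposite pairs. Then

$$F_i=\frac{h(t,x_i)}Z,\qquad Z=1+\frac1{Ld}\sum_{j,k}\big(e^{\eta_kt+\omega_kx_j}-1\big)\ge\frac12 .$$

Under the weighted measure in Eq. (10), we have $\|Z-1\|_{L^4}=O(1/L)$ uniformly in $d$. By Hölder's inequality, a large constant $L$ gives $\mathcal L(s_F)\le\epsilon$.

**Proof of Part 2.** Choose positive combinations $q_\pm(t,y)$ of the functions $e^{\eta t+\omega y}$ such that $\|\partial_y(q_+-q_-)-\varphi\|_{L^2(\nu)}^2<\epsilon$. Form $Z_\pm(t,x)$ as in Appendix D.1, and put

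$$F:=c\nabla_x\log Z_+-c\nabla_x\log Z_- .$$

The product construction realizes $F$ at width $O(d^2)$. The error estimate and the conversion to signs are unchanged, with $\nu$ in place of $p$.

**Proof of Part 3.** Fix $t$. The vector $Y=e^tx(t)$ follows the data model of Section 3 with $\tau^2=e^{2t}-1$. The map $y\mapsto F(t,e^{-t}y)$ is a conservative softmax network of width $o(d^2)$. By Theorem 4.3, Lemma 5.1 and Part 3 of Proposition 4.2, the lower limit of its error is at least the error of the best affine denoiser.

That denoiser is $e^{-2t}Y=e^{-t}x(t)$, and its score estimate is $(e^{-2t}-1)x/\sigma_t^2=-x$. Fatou's lemma in Eq. (10) finishes the proof. $\square$

## F Discussion

### F.1 Other Activations and Two Heads

For ReLU or exponential activations, approximate $\varphi$ in $L^2(p)$ by a fixed network in one variable and apply it to each coordinate. The result is conservative and has width $O(d)$. The linear lower bound of Appendix D.2 applies with $m$ in place of $m-1$. This proves the first column of Table 1.

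Our conservative construction is also the difference of two tied softmax networks of width $O(d)$. So a second denominator removes the quadratic cost.

### F.2 Skip Connections

Suppose that the denoiser is $\kappa_0y+F(y)$ for a fixed $\kappa_0\in\mathbb R$. Noise prediction corresponds to $\kappa_0=1$. The target of $F$ becomes $\varphi-\kappa_0y$, and the $O(d)$ and $O(d^2)$ constructions still apply.

In Appendix C, Claim C.1 now gives the variance of the new target. The term $\mathcal E$ changes by $-\kappa_0Y_1\|u'\|^2$, which tends to zero. When $c_n\to-\infty$, Lemma B.1 applied to $-c_nQ_n$ gives $-\psi\in\mathcal C$. So Lemma 5.1 holds with $\Delta$ replaced by the squared distance from $\varphi-\kappa_0y$ to $\mathcal C\cup(-\mathcal C)$.

If this distance is zero, then $\varphi'=\kappa_0\pm\int e^{\omega y}\pi(\mathrm d\omega)$. Eq. (6) in the first case, and $\varphi'\ge0$ in the second, force $\pi$ to be concentrated at $0$. So the distance is positive for every non-Gaussian $\mu$, and the gap between $d$ and $d^2$ persists. We claim the identity $\Delta=\Delta_{\rm lin}$ only for the parameterization without a skip connection used in [CLSS24].

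### F.3 Limitations

Our results concern representation. The constructions choose the signs of the values, whereas [CLSS24] draws them at random, and we make no claim that gradient descent finds these networks. The quadratic lower bound requires an exact gradient field, as is needed to define an energy. It cannot extend to networks that are merely close to a gradient in mean square, since the unconstrained network of width $O(d)$ is already close to $F_*$.
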